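\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\prs}{\Pr\nolimits_*}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A counting proof of the variance formula for importance sampling a union of events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the ALOE estimate of the probability $\mu$ of a union of $J$ events.
Owen, Maximov and Chertkov (2019) showed that it is unbiased, found its exact
variance for $n$ draws, and bounded that variance by $\mu(\bar\mu-\mu)/n$,
where $\bar\mu$ is the sum of the event probabilities. We prove their whole
theorem in two displayed equations. The first is a classical double count,
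which lists the at most $J$ values of one draw with their probabilities. The
second reads two moments from that list. No density, likelihood ratio or
change of measure formula is used. Their relative variance bound
$(J+J^{-1}-2)/(4n)$ then follows, in a sharper form, without their lemma on
products of moments.
\end{abstract}

\section{Introduction}

This note gives a short analysis of a well known way to estimate the
probability of a union. One of the events is selected, with chance
proportional to its probability, and an outcome is drawn given that event.
The draw is scored by dividing the union bound by the number of events
that contain the outcome. Following \cite{omc}, we call the average of these
scores the ALOE estimate.

The method has roots in the work of \cite{kl} and \cite{fv} on counting
problems. \cite{ross} applied it to system reliability, and \cite{abl} to
excursions of Gaussian fields. \cite{bmr} consider how to estimate its
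variance, and \cite{alr} place it in a family of estimators based on
inclusion-exclusion. Its unbiasedness is the harmonic mean formula of
\cite{aldous}.

Our target is the main theorem of \cite{omc}. In the arXiv version it is
Theorem~1 for Gaussian half-spaces and Theorem~2 for arbitrary events. The
usual analysis finds the distribution of the sampled outcome and integrates
over the sample space. We find only the distribution of the score. If $T_s$ is
the chance that exactly $s$ events occur and $\bar\mu$ is the union bound,
then the score is
\[
\frac{\bar\mu}{s}\quad\text{with probability}\quad\frac{sT_s}{\bar\mu}.
\]
Value times probability is $T_s$, and both moments follow from that
cancellation.

Section~\ref{sec:setting} has the notation and states the theorem.
Section~\ref{sec:relative} deduces the bound on relative error.
Section~\ref{sec:comparison} compares the proof with earlier arguments, and
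Section~\ref{sec:discussion} discusses the extent of the simplification.
The proof itself is in the appendix and relies on no cited result.

The count that we start from is not new. It says that the sampler size biases
the number of occurring events, which is the standard construction for a sum
of indicators. See \cite{ross} and \citet[Section 2.4]{agk}. Our point is that
this count is enough for the entire theorem.

\section{Gaussian and general cases}\label{sec:setting}

In the power grid problem of \cite{omc}, the input is
$\bsx\sim\mathcal{N}(0,I)$ and the failures are half-spaces
$H_j=\{\bsx\mid\omega_j^{\mathsf T}\bsx\ge\tau_j\}$. That structure makes
conditional sampling practical, but the analysis does not need it. We let
$H_1,\dots,H_J$ be events in any probability space, with outcomes denoted by
$\bsx$, and put
\[
P_j=\Pr(H_j),\qquad \mu=\Pr\bigl(\cup_{j=1}^JH_j\bigr),\qquad
\bar\mu=\sum_{j=1}^JP_j.
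\]
Write $S(\bsx)$ for the number of indices $j$ with $\bsx\in H_j$, and
$T_s=\Pr(S=s)$. The union is the event $\{S\ge1\}$, so $\mu=\sum_{s=1}^JT_s$.

To make one draw, select $j$ with probability $P_j/\bar\mu$ and take $\bsx$
from $\Pr(\,\cdot\mid H_j)$. Its score is $Y=\bar\mu/S(\bsx)$. From $n$
independent draws we form
\begin{equation}\label{eq:est}
\hat\mu=\frac1n\sum_{i=1}^n\frac{\bar\mu}{S(\bsx_i)}.
\end{equation}
A subscript $*$ marks probabilities and moments under this sampling.

\begin{theorem}[Owen, Maximov and Chertkov]\label{thm:main}
Let $H_1,\dots,H_J$ be finitely many events of positive probability, and let
$n\ge1$. Then $\bar\mu/J\le\hat\mu\le\bar\mu$ with probability one,
$\e_*(\hat\mu)=\mu$, and
\begin{equation}\label{eq:var}
\var_*(\hat\mu)=\frac1n\biggl(\bar\mu\sum_{s=1}^J\frac{T_s}{s}-\mu^2\biggr)
\le\frac{\mu(\bar\mu-\mu)}{n}.
\end{equation}
\end{theorem}
\begin{proof}
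The proof is in the appendix. The remarks after it allow null events and
countably many events.
\end{proof}

\section{Relative error properties}\label{sec:relative}

\cite{omc} also bound $\var_*(\hat\mu)/\mu^2$ in terms of $J$ and $n$ alone.
They use a separate lemma on $\e(S)\e(S^{-1})$, a form of Kantorovich's
inequality. Its proof, which they credit to Tang and Negrea, combines
Cauchy-Schwarz with two variance bounds. The range and mean of $Y$ give a
sharper result directly. The device is classical: the first inequality below
is an instance of the bound of \cite{bd}, and \cite{dm} obtain
Kantorovich's inequality from the same kind of product.

\begin{corollary}\label{cor:rel}
Under the conditions of Theorem~\ref{thm:main},
\begin{equation}\label{eq:rel}
\var_*(\hat\mu)\le\frac{(\bar\mu-\mu)(J\mu-\bar\mu)}{Jn}
\le\frac{\mu^2}{n}\,\frac{J+J^{-1}-2}{4}.
\end{equation}
\end{corollary}
\begin{proof}
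By Theorem~\ref{thm:main} with $n=1$, the score $Y$ lies in
$[\bar\mu/J,\bar\mu]$ and has mean $\mu$. Therefore
\[
0\le\e_*\bigl((\bar\mu-Y)(Y-\bar\mu/J)\bigr)
=(\bar\mu-\mu)(\mu-\bar\mu/J)-\var_*(Y),
\]
which gives the first inequality. The numbers $\bar\mu-\mu$ and
$J\mu-\bar\mu$ add up to $(J-1)\mu$, so their product is at most
$(J-1)^2\mu^2/4$. This gives the second.
\end{proof}

The middle expression in~\eqref{eq:rel} is also no larger than the bound
in~\eqref{eq:var}. It equals the variance exactly when $Y$ is confined to the
two endpoints, that is, when $T_s=0$ for all $1<s<J$.

\section{Comparisons}\label{sec:comparison}

\subsection{The original proof}

\cite{omc} write each of the first two moments as a sum of $J$ integrals
against conditional densities, and collapse each sum to a single integral.
They split the second integral over the $2^J-1$ nonempty sets of events that
could occur, and then regroup those sets by size. The proof here sums over $j$
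only once. It has no integrals and no sum over subsets.

\subsection{Likelihood ratios}

The shortest earlier route that we know is through the likelihood ratio.
\citet[equation (5.1)]{abl} and \citet[Section 2.4]{alr} identify the score as
that ratio, and equation (6.2) of the former paper gives a continuous analogue
of the second moment. Written out for Theorem~\ref{thm:main}, this route has
four steps before the final inequality:
\begin{enumerate}
\item Show that the sampler has density $S/\bar\mu$ relative to the original
distribution.
\item Check that this density is positive on the whole union, so that it can
be inverted there.
\item Use the change of measure formula to turn the moments of $Y$ into
integrals over the union under the original distribution.
\item Split the second integral according to the value of $S$.
\end{enumerate}
We split according to $S$ at the outset. Step~1 then shrinks from an identity
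between measures to an identity for the $J+1$ events $\{S=s\}$. Steps~2 and~3
are not needed, because the moments come from the definition of expectation
for a variable with finitely many values.

\subsection{Zero-one scores}

The coverage estimator in \cite{klm} scores $\bar\mu$ if the selected index is
the smallest $j$ with $\bsx\in H_j$, and zero otherwise. It has mean $\mu$ and
variance $\mu(\bar\mu-\mu)$. Given $\bsx$, the selected index is uniform on
the $S(\bsx)$ possibilities, so the conditional mean of that score is $Y$.
The inequality in~\eqref{eq:var} then follows from the Rao-Blackwell theorem.
This explains the form of the bound well, but it needs a second estimator and
a conditioning argument, and the exact variance takes a further calculation.

\section{Discussion}\label{sec:discussion}

The theorem was never difficult, and the saving is correspondingly modest.
All of these arguments, including ours, rest on the fact that an outcome in
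$s$ events can be reached in $s$ ways. For a reader who takes the likelihood
ratio and the general importance sampling identities as given, that route is
about as short as ours. The gain here is that nothing of the kind is taken as
given. Starting from the description of the sampler, the proof uses only
elementary conditional probability, finite sums and the variance of an
average.

\section*{Appendix: Proofs}

\subsection*{Proof of Theorem~\ref{thm:main}}

Each outcome in $\{S=s\}$ belongs to exactly $s$ of the $H_j$. So for
$0\le s\le J$,
\begin{equation}\label{eq:count}
\prs(S=s)=\sum_{j=1}^J\frac{P_j}{\bar\mu}\,
\frac{\Pr(\{S=s\}\cap H_j)}{P_j}=\frac{sT_s}{\bar\mu}.
\end{equation}
In particular $\prs(S=0)=0$, and $Y$ takes the value $\bar\mu/s$ with
probability $sT_s/\bar\mu$ for $s=1,\dots,J$. Hence
\begin{equation}\label{eq:moments}
\e_*(Y)=\sum_{s=1}^JT_s=\mu
\qquad\text{and}\qquad
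\e_*(Y^2)=\bar\mu\sum_{s=1}^J\frac{T_s}{s}\le\bar\mu\mu.
\end{equation}
As an average of $n$ independent copies of $Y$, the estimate $\hat\mu$ lies in
$[\bar\mu/J,\bar\mu]$ with probability one, has mean $\mu$, and has variance
$(\e_*(Y^2)-\mu^2)/n$. \qed

\medskip
The extensions that \cite{omc} give after their proof also follow
from~\eqref{eq:count}.

\begin{remark}
The same list of values and probabilities gives every moment:
$\e_*(Y^k)=\sum_{s=1}^JT_s(\bar\mu/s)^{k-1}$.
\end{remark}

\begin{remark}
Some $P_j$ may vanish, provided that $\bar\mu>0$. Such indices are never
selected, so they are left out of the sum in~\eqref{eq:count}. Its value is
still $sT_s/\bar\mu$, because they have $\Pr(\{S=s\}\cap H_j)=0$.
\end{remark}

\begin{remark}
For countably many events with $0<\bar\mu<\infty$, we have
$\e(S)=\bar\mu<\infty$. Thus $\{S=\infty\}$ is null under $\Pr$, and so also
under $\prs$. Equations~\eqref{eq:count} and~\eqref{eq:moments} hold as sums
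of nonnegative series, and the theorem follows with $\bar\mu/J$ read as zero.
\end{remark}

\end{document}
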